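# On the Minimax Regret for Online Learning with Relabeled Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Eldowa, Esposito, Cesari and Cesa-Bianchi showed that any sequence of strongly observable undirected feedback graphs with $K$ actions and independence number $\alpha$ can be learned with regret $O\big(\sqrt{\alpha T(1+\ln(K/\alpha))}\big)$. Chen, He and Zhang obtained a smaller rate for a fixed union of unbalanced cliques, and it was left open whether such improvements survive when the graph changes over time. We determine the minimax regret, against nonoblivious adversaries, of every class of such graphs that is closed under relabeling the actions. For $T\ge K^3$ it is
$$\Theta\Bigg(\sqrt{T\sum_{n=1}^K\frac{\kappa(n)}{n}}\Bigg),$$
where $\kappa(n)$ is the largest number of connected components of an induced subgraph on $n$ vertices. In particular, the bound of Eldowa et al. is optimal for the copies of any union of $\alpha$ cliques, whatever their sizes. For other classes the rate is as low as $\sqrt{T(\alpha+\ln K)}$. The lower bound comes from a knockout tournament among the actions. The upper bound is attained for all classes by one algorithm without parameters. For the most unbalanced cliques, we also find the tight dependence on the number of graph changes.

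## 1 Introduction

In online learning with feedback graphs [14], playing one of $K$ actions reveals the losses of its neighbours in a graph. The complete graph gives the experts problem, and the graph with only self-loops gives the bandit problem. For strongly observable undirected graphs with independence number $\alpha$, Eldowa et al. [8] proved that FTRL with a tuned Tsallis entropy has regret $O\big(\sqrt{\alpha T(1+\ln(K/\alpha))}\big)$, even if the graph changes in every round.

Chen, He and Zhang [7] then showed that a fixed disjoint union of cliques of sizes $m_1,\dots,m_\alpha$ has minimax regret $\Theta\big(\sqrt{T\sum_k\ln(1+m_k)}\big)$. This matches [8] for balanced cliques. For $\alpha-1$ single vertices and one large clique, it is only $\sqrt{T(\alpha+\ln K)}$. Comparing the two results, Eldowa et al. [8, Appendix E] ask for the minimax rate at the level of individual graphs. They also note that no extension of [7] to time-varying graphs is apparent.

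We study these questions when the graph keeps its shape but the actions may change places in it. More generally, the graphs may come from any class closed under relabeling. We show that the minimax regret is $\Theta(\sqrt{\Lambda T})$ for $T\ge K^3$, where
$$\Lambda=\sum_{n=1}^K\frac{\kappa(n)}n$$
and $\kappa(n)$ is the largest number of components of an $n$-vertex induced subgraph of a graph in the class (Theorems 1 and 2). The table gives some values, up to constant factors.

| Class | $\Lambda$ |
|---|---|
| all graphs with independence number $\alpha$ | $\alpha(1+\ln(K/\alpha))$ |
| copies of one union of $\alpha$ cliques, of any sizes | $\alpha(1+\ln(K/\alpha))$ |
| copies of an independent set of size $\alpha$ fully joined to a clique | $\alpha+\ln K$ |
| copies of a Paley graph of square order | $\alpha$ |

By the second row, the improvement of [7] is lost entirely once the cliques can move. For $\lceil\ln K\rceil$ single vertices and one large clique, the regret rises from order $\sqrt{T\ln K}$ to order $\sqrt T\ln K$. Theorem 3 locates the transition: with $\alpha-1$ single vertices and fewer than $L\le K/\alpha$ changes of graph, the rate is $\sqrt{T(\ln K+\alpha(1+\ln L))}$. The last two rows are classes on which the bound of [8] can be improved.

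We use the model of Alon et al. [2], in which losses and graphs may depend on the learner's past actions. The results of [8] are stated for oblivious environments, but the proofs of their Theorems 1 and 2 condition on the past and apply to this model too. Our upper bounds cover both models. Our lower bound fixes the graphs in advance but lets the losses react to past actions, and we do not claim it for oblivious losses.

### 1.1 Additional related work

To our knowledge, the best previous lower bounds for the copies of a given graph were those for the graph held fixed [2, 7, 14]. Kocák and Carpentier [12] characterize the regret of a fixed graph at all horizons, but only up to logarithmic factors, which are the subject here.

Lower bounds that discard a fraction of the actions in each phase are classical [5, 15], and are close to the multitask construction of [8]. We add a rule that removes the advantage of an action once the learner has gathered evidence about it. The rule is Wald's sequential test [16], run by the environment. Chase, Ito and Mehalel [6] also use a nonoblivious adversary to obtain a tight logarithm, for bandits with expert advice. Their adversary refreshes the advice of the experts that were just queried.

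Regularizers built from a fixed clique cover appear in [7, 9], and action-dependent learning rates appear in [11], among others. Our regularizer uses no cover and attaches its learning rates to ranks. We tune these rates as in [4] and handle missing self-loops with the loss shift of [8, 17]. Our variance bound refines the greedy argument of [8, Lemma 1].

## 2 Problem Setting

Let $V=[K]$ with $K\ge2$, let $\Delta_K$ be the probability simplex, and let $H_n=\sum_{i\le n}1/i$. All graphs are undirected, have vertex set $V$, and are strongly observable [1]: a vertex without a self-loop is adjacent to every other vertex. The neighbourhood $N_G(i)$ contains $i$ exactly when $i$ has a self-loop. We call a vertex *isolated* if it has no neighbour other than itself.

Fix a nonempty class $\mathcal G$ of graphs. In round $t$, the environment chooses $G_t\in\mathcal G$ and $\ell_t\in[0,1]^K$ as functions of the past actions $I_1,\dots,I_{t-1}$. The learner picks $I_t$, possibly at random, and observes $\ell_t(i)$ for all $i\in N_t(I_t)$, where $N_t=N_{G_t}$. An *informed* learner sees $G_t$ before acting, and an *uninformed* learner sees it afterwards. As in [2], the regret is
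$$R_T=\max_{i\in V}\ \mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(i)\big).$$
Our algorithms are uninformed, and our lower bounds hold for informed learners.

The class is *symmetric* if it is closed under permutations of $V$. The isomorphic copies of a single graph are the basic example. Let $\kappa(n)$ be the largest number of connected components of the induced subgraph $G[X]$ over $G\in\mathcal G$ and $|X|=n$, and let $\Lambda=\sum_{n\le K}\kappa(n)/n$.

Passing to a subset that meets as many components as possible gives
$$\kappa(n')\ge\min\{n',\kappa(n)\}\qquad\text{for }n'\le n.\tag{1}$$
Hence $\kappa(n)/n$ is nonincreasing, and grouping the terms of $\Lambda$ into dyadic blocks gives
$$\Lambda\le\sum_{j\ge0:\ 2^j\le K}\kappa(2^j)\le2\Lambda.\tag{2}$$

Let $\alpha$ be the largest independence number in $\mathcal G$. Then $\kappa(n)=n$ for $n\le\alpha$, and $1\le\kappa(n)\le\alpha$ for $n>\alpha$. Therefore
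$$\alpha+H_K-H_\alpha\ \le\ \Lambda\ \le\ \alpha(1+H_K-H_\alpha)\ \le\ \alpha\big(1+\ln(K/\alpha)\big).$$
The whole range occurs. Take $\alpha$ disjoint cliques of any sizes on $M$ vertices, and add $K-M$ vertices adjacent to everything. Then $\kappa(n)=\min\{n,\alpha\}$ for $n\le M$ and $\kappa(n)=1$ for $n>M$, so
$$\Lambda=\alpha(1+H_M-H_\alpha)+H_K-H_M.$$
The cases $M=K$ and $M=\alpha$ give the first three rows of the table.

## 3 FTRL with a Rank-Based Regularizer

When $n$ actions compete for the lead, the variance of the loss estimates is governed by induced subgraphs on about $n$ vertices. We therefore use one learning rate for each dyadic value of $n$.

For $p\in\Delta_K$ and $x>0$, let
$$\rho_p(x)=\sum_{v\in V}\frac{p(v)}{p(v)+x}.$$
This is a smooth count of the actions with probability at least $x$. The function $x\rho_p(x)$ is nondecreasing in $x$ and satisfies
$$\frac12\sum_{v:\,p(v)\le x}p(v)\ \le\ x\rho_p(x)\ \le\ 1.\tag{3}$$
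When all coordinates of $p$ are positive, we associate three numbers with each action $i$:

- its *rank* $r(i)=\rho_p(p(i))\in[1/2,K)$;
- its *tail mass* $m(i)=p(i)r(i)\in(0,1]$;
- its *level* $n(i)$, the power of two such that $n(i)/2\le r(i)<n(i)$.

Levels belong to $\mathcal D=\{1,2,4,\dots\}\cap[1,2K)$. For $n\in\mathcal D$, define
$$\Phi_n(p)=\int_0^{1/n}\frac{n\,\rho_p(x)}{n+\rho_p(x)}\,\frac{dx}{\sqrt{nx}}.$$
Lemma 4 in Appendix A shows that $\Phi_n$ is concave, takes values in $[0,2]$, and is strongly curved in the coordinates of level $n$. It also shows that the distributions $p_t$ below have positive coordinates.

We now define the loss estimates $\hat\ell_t$, together with bounds $\sigma_t$ on their second moments. Let $P_t(i)=\sum_{v\in N_t(i)}p_t(v)$. If every action without a self-loop has probability at most $1/2$, set
$$\hat\ell_t(i)=\frac{\ell_t(i)}{P_t(i)}\mathbb I\{I_t\in N_t(i)\},\qquad\sigma_t(i)=\frac1{P_t(i)}.\tag{4}$$
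Otherwise, let $j$ be the action without a self-loop that has $p_t(j)>1/2$. Set $\hat\ell_t(j)=\sigma_t(j)=1$ and, for $i\ne j$,
$$\hat\ell_t(i)=\frac{\ell_t(i)}{P_t(i)}\mathbb I\{I_t\in N_t(i)\}+\frac{1-\ell_t(j)}{1-p_t(j)}\mathbb I\{I_t\ne j\},\qquad\sigma_t(i)=4+\frac2{1-p_t(j)}.\tag{5}$$

Write $\mathbb E_t$ for the expectation given $I_1,\dots,I_{t-1}$. In both cases $\hat\ell_t\ge0$, the vector $\mathbb E_t\hat\ell_t-\ell_t$ has equal coordinates, and $\mathbb E_t[\hat\ell_t(i)^2]\le\sigma_t(i)$. For (5), the last claim uses $P_t(i)\ge p_t(j)>1/2$.

> **Algorithm 1.** For $t=1,2,\dots$:
>
> 1. Set $\beta_{t,n}=\sqrt{1+\sum_{t'<t}B_{t',n}}$ and $\psi_t=100\sum_{n\in\mathcal D}\beta_{t,n}(2-\Phi_n)$.
> 2. Compute $p_t\in\arg\min_{p\in\Delta_K}\big\langle\sum_{t'<t}\hat\ell_{t'},p\big\rangle+\psi_t(p)$, with tail masses $m_t(i)$ and levels $n_t(i)$.
> 3. Play $I_t\sim p_t$, observe the feedback and $G_t$, and form $\hat\ell_t$ and $\sigma_t$ by (4) or (5).
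> 4. For each $n\in\mathcal D$, set $B_{t,n}=\sum_{i:\,n_t(i)=n}\sqrt{m_t(i)}\,p_t(i)\sigma_t(i)$.

The class enters only the analysis, through the weights $w_n=\kappa(\lceil n/4\rceil)\ge1$. By (2),
$$\sum_{n\in\mathcal D}w_n\le2+2\Lambda\le4\Lambda.\tag{6}$$
The next lemma bounds the variance of all levels at once. Its proof stops the greedy construction of an independent set early, while many vertices are still uncovered.

**Lemma 1.** *Let $G\in\mathcal G$, and let $U$ be its set of vertices with self-loops. Let $p\in\Delta_K$ have positive coordinates, and write $P(i)=\sum_{v\in N_G(i)}p(v)$. Then*
$$\sum_{i\in U}\frac{\sqrt{m(i)}}{w_{n(i)}}\cdot\frac{p(i)}{P(i)}\le86.$$

*Proof.* Fix $\mu\in\{1,\frac12,\frac14,\dots\}$ such that $A=\{i\in U:\mu/2<m(i)\le\mu\}$ is nonempty. Applying (3) with $x=\max_{i\in A}p(i)$ gives $p(A)\le2\mu$.

Repeatedly select a remaining vertex of $A$ with the smallest value of $P$, and delete it and its neighbours from $A$. This produces an independent set $v_1,\dots,v_u$ with $P(v_1)\le\dots\le P(v_u)$. It also partitions $A$ into the deleted sets $C_a\subseteq N_G(v_a)$. Every $i\in C_a$ has $P(i)\ge P(v_a)\ge p(C_a)$, so $\sum_{i\in C_a}p(i)/P(i)\le1$.

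Let $s\in\{0,\dots,u\}$ be the largest index with $\sum_{a\le s}P(v_a)\le\mu/4$. If $s<u$, then $P(v_{s+1})>\mu/(4(s+1))$, and the same lower bound holds for every vertex of $C_{s+1},\dots,C_u$. In either case,
$$\sum_{i\in A}\frac{p(i)}{P(i)}\le s+\frac{4(s+1)}{\mu}\,p(A)\le9(s+1).$$

Now let $Y=V\setminus\bigcup_{a\le s}N_G(v_a)$. The vertices outside $Y$ have total probability at most $\mu/4$. Thus, for every $i\in A$,
$$r(i)\le|Y|+\frac{\mu}{4p(i)}<|Y|+\frac{r(i)}2,$$
and so $|Y|>r(i)/2\ge n(i)/4$. In particular, $Y$ is nonempty.

The vertices $v_1,\dots,v_s$ lie outside $Y$ and are isolated in $G[Y\cup\{v_1,\dots,v_s\}]$. This graph therefore has at least $s+1$ components, and (1) gives $w_{n(i)}\ge\min\{n(i)/4,\,s+1\}$. Using $p(i)\le P(i)$ and $1/n(i)<1/r(i)<2p(i)/\mu$, we obtain
$$\sum_{i\in A}\frac1{w_{n(i)}}\frac{p(i)}{P(i)}\le\frac1{s+1}\sum_{i\in A}\frac{p(i)}{P(i)}+\sum_{i\in A}\frac4{n(i)}\le9+\frac{8p(A)}\mu\le25.$$
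Multiplying by $\sqrt\mu$ and summing over $\mu$ gives at most $25/(1-2^{-1/2})<86$. ∎

**Theorem 1.** *For every class $\mathcal G$ and every $T$, Algorithm 1 satisfies $R_T\le5000\sqrt{\Lambda T}$.*

*Proof.* Since $R_T\le T$, we may assume $T\ge\Lambda$. We first check that, in every round,
$$\sum_{n\in\mathcal D}\frac{B_{t,n}}{w_n}\le88.\tag{7}$$
Under (4), the actions with self-loops contribute at most $86$ by Lemma 1. The other actions have $P_t(i)=1-p_t(i)\ge1/2$ and contribute at most $2$. Under (5), the left side of (7) is at most $\sum_ip_t(i)\sigma_t(i)\le5$.

By Lemma 4, the FTRL inequality of Lemma 3 applies with $c_t(i)=2p_t(i)\sqrt{m_t(i)}/\beta_{t,n_t(i)}$. Taking expectations and using the properties of the estimates gives
$$R_T\le\mathbb E\sum_{n\in\mathcal D}\bigg(200\,\beta_{T+1,n}+2\sum_{t=1}^T\frac{B_{t,n}}{\beta_{t,n}}\bigg).$$
We have $B_{t,n}=\beta_{t+1,n}^2-\beta_{t,n}^2$, and $B_{t,n}\le88w_n$ by (7). Hence
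$$\frac{B_{t,n}}{\beta_{t,n}}\le2(\beta_{t+1,n}-\beta_{t,n})+88w_n\Big(\frac1{\beta_{t,n}}-\frac1{\beta_{t+1,n}}\Big),$$
and the sum over $t$ is at most $2\beta_{T+1,n}+88w_n$.

Finally, (6) implies $|\mathcal D|\le4\Lambda\le4T$. By Cauchy–Schwarz, (6) and (7),
$$\sum_n\beta_{T+1,n}\le\sqrt{\sum_nw_n}\,\sqrt{\sum_n\frac{\beta_{T+1,n}^2}{w_n}}\le\sqrt{4\Lambda\,(|\mathcal D|+88T)}\le20\sqrt{\Lambda T}.$$
Altogether, $R_T\le204\cdot20\sqrt{\Lambda T}+704\Lambda\le5000\sqrt{\Lambda T}$. ∎

We have not optimized the constants. The following consequence shows that expansion can remove the logarithmic factor.

**Corollary 1.** *Let $G$ be obtained by adding all self-loops to a $d$-regular graph, $d\ge1$, whose adjacency eigenvalues other than the first are at most $\lambda$ in absolute value. Then the copies of $G$ have $\Lambda\le H_K+4\lambda K/d$.*

*Proof.* Put $a=\lambda K/d$. By the expander mixing lemma [10, Lemma 2.5], disjoint sets $A,A'$ with no edge between them satisfy $|A||A'|\le a^2$. In an $n$-vertex induced subgraph with $k$ components, let $A$ be the union of the $\lfloor k/2\rfloor$ smallest components and let $A'$ be the rest. Then $|A|\ge(k-1)/2$ and $|A'|\ge n/2$. Hence $(\kappa(n)-1)/n\le\min\{1,4a^2/n^2\}$. The sum over $n$ is at most $\int_0^\infty\min\{1,4a^2/x^2\}\,dx=4a$. ∎

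A Paley graph of square order $K$ has $d=(K-1)/2$ and $\lambda=(1+\sqrt K)/2$. Its independence number and clique number both equal $\sqrt K$. On its copies, Algorithm 1 therefore has regret $O(\sqrt{\alpha T})$. Even with the graph held fixed, the bound of [8] and the clique-cover bound of [7] give only $O(\sqrt{\alpha T\ln K})$.

## 4 A Matching Lower Bound via Knockout Tournaments

We now show that Theorem 1 is tight for every symmetric class.

**Theorem 2.** *Let $\mathcal G$ be symmetric and let $T\ge K^3$. For every informed learner there is an environment, with a sequence of graphs fixed in advance, such that*
$$R_T\ge\frac1{1600}\sqrt{\Lambda T}.$$

Some condition on $T$ is necessary. The copies of a star with self-loops have $\Lambda\ge K-1$, but an informed learner can explore through the centre and obtain regret $O(T^{2/3}(\ln K)^{1/3})$; see [1, 12]. This is below $\sqrt{KT}$ until $T$ reaches $K^3$, up to logarithmic factors.

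Call an integer $j\ge1$ *usable* if $2^{j+1}\le K$ and $\kappa(2^{j+1})\ge2$. A *segment* is a maximal interval of rounds on which the graph is constant. The next lemma adds up the contributions of any set of usable scales.

**Lemma 2.** *Let $\mathcal G$ be symmetric, let $\mathcal J$ be a nonempty set of usable integers with maximum $J$, and let $T\ge8^{J+1}$. For every informed learner there is an environment such that*
$$R_T\ge\frac1{1100}\sqrt{T\sum_{j\in\mathcal J}\kappa(2^{j+1})}.$$
*Its graphs are fixed in advance and form at most $\sum_{j\in\mathcal J}2^{j+2}/\kappa(2^{j+1})$ segments.*

In each stage of the construction, the surviving actions are paired, and a hidden coin picks the winner of each pair. A winner has a small advantage while it is cut off from the other survivors. This advantage ends once the learner has some evidence about the coin. So the learner either pays to test many pairs, or lets the eventual champion collect its advantage.

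*Proof.* We build a random environment and fix its randomness at the end.

**I. Isolating actions.** For $j\in\mathcal J$, let $s_j$ be the largest power of two that is at most $\kappa(2^{j+1})/2$. Then $\kappa(2^{j+1})/4<s_j\le2^j$. Put $\Sigma=\sum_{j\in\mathcal J}s_j<2^{J+1}$.

Take an induced subgraph on $2^{j+1}$ vertices with $\kappa(2^{j+1})$ components. Its $s_j$ smallest components contain at most $2^j$ vertices in total. Keep one vertex from each of them, and add $2^j-s_j$ vertices from the other components. The result is an induced subgraph on $2^j$ vertices with at least $s_j$ isolated vertices.

By symmetry, for all sets $S\subseteq X\subseteq V$ with $|S|=s_j$ and $|X|=2^j$, there is a graph $G_{S,X}\in\mathcal G$ such that every vertex of $S$ is isolated in $G_{S,X}[X]$.

**II. The environment.** Initially the actions $1,\dots,2^J$ are alive and the others are eliminated. The stages are $j=J,J-1,\dots,1$.

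At the start of stage $j$, the set $X$ of alive actions has size $n=2^j$. We split it into $n/2$ pairs, called matches, by a fixed rule. An independent fair coin picks the winner of each match. Write $\theta(i)=1$ for winners and $\theta(i)=-1$ for losers. The losers are eliminated at the end of the stage. The last survivor is the champion $i^\star$. We tell the learner the set $X$ at the start of each stage, which can only help it.

A stage $j\notin\mathcal J$ takes no rounds. For $j\in\mathcal J$, let $s=s_j$ and
$$\tau=\Big\lfloor\frac{Ts^2}{n\Sigma}\Big\rfloor,\qquad h=\Big\lceil\sqrt{\tau/n}\,\Big\rceil,\qquad\varepsilon=\frac1{4h}.$$
Since $T\ge n^2\Sigma$, we have $\tau\ge s^2n$. It follows that
$$s\le\sqrt{\tau/n}\le h\le2\sqrt{\tau/n}\qquad\text{and}\qquad n\tau\ge\frac{Ts^2}{2\Sigma}.\tag{8}$$

Split $X$ into $n/s$ groups of size $s$ by a fixed rule. Each group $S$ in turn is *exposed* for $\tau$ rounds, during which the graph is $G_{S,X}$. The stage takes $\tau n/s\le Ts/\Sigma$ rounds, so all stages fit within the horizon. Any remaining rounds keep the last graph and have zero losses. There are at most $\sum_{j\in\mathcal J}2^j/s_j$ segments, which is within the stated bound.

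Each match is either *open* or *closed*. An action is *active* in a round if it is exposed and its match is open. The losses are
$$\ell_t(i)=\begin{cases}\frac12+\frac\varepsilon8-\frac14\xi_t(i)&\text{if $i$ is active},\\ \frac12&\text{if $i$ is alive and not active},\\ 1&\text{if $i$ is eliminated}.\end{cases}$$
The signs $\xi_t(i)\in\{-1,1\}$ are independent given the coins, and $\xi_t(i)$ has mean $\varepsilon\theta(i)$.

For a match $e=\{i,i'\}$ with $i<i'$, define the score $Z_e$ as the sum of the signs of $i$ that the learner has observed in this stage, minus the same sum for $i'$. The match is open in a round if $|Z_e|<h$ at the start of that round. A closed match yields no further signs, so it stays closed.

Fix a stage $j\in\mathcal J$ and condition on everything that precedes it. Let $\phi_e$ be the probability that $|Z_e|\ge h$ at the end of the stage. Let $\phi$ be the average of $\phi_e$ over the $n/2$ matches.

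**III. The loss of the learner.** Let $\mathcal F_t$ contain the learner's information and its choice of $I_t$, before the feedback of round $t$. The graphs of the stage do not depend on the coins of the stage. Which actions are active is determined by the learner's own observations. So these coins enter the likelihood of the history only through the observed signs.

For $e=\{i,i'\}$ with $i<i'$, the posterior odds of $\theta(i)=1$ are therefore $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^{Z_e}$. While $e$ is open, subadditivity of $\tanh$ on $[0,\infty)$ gives
$$\big|\mathbb E[\theta(i)\mid\mathcal F_t]\big|=\tanh\big(|Z_e|\operatorname{artanh}\varepsilon\big)\le|Z_e|\,\varepsilon\le\frac14.\tag{9}$$
The same holds for $\theta(i')=-\theta(i)$.

Let $o_t$ be the number of signs observed in round $t$, which is $\mathcal F_t$-measurable. We claim that
$$\mathbb E\big[\ell_t(I_t)-\tfrac12\mid\mathcal F_t\big]\ge\frac\varepsilon{16}\,o_t.\tag{10}$$
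There are three cases.

- If $I_t$ is active, it has no other alive neighbour, so $o_t\le1$. By (9), the left side is at least $\varepsilon/8-\varepsilon/16$.
- If $I_t$ is alive and not active, it has no active neighbour, and both sides are zero.
- If $I_t$ is eliminated, the left side is $1/2$. Since $o_t\le s\le h$, the right side is at most $1/64$.

Next, suppose that $o\in\{1,2\}$ signs of the match $e$ are observed in round $t$. The increment of $Z_e$ has absolute value at most $o$. By (9), its conditional mean has absolute value at most $o\varepsilon/4$. Thus the conditional expected increase of $Z_e^2$ is at most $2h\cdot o\varepsilon/4+o^2\le3o$.

At the end of the stage, $\mathbb E Z_e^2\ge h^2\phi_e$. So the learner observes at least $h^2\phi_e/3$ signs of $e$ in expectation. Summing (10) over the stage gives
$$\mathbb E\sum_{t\in\text{stage }j}\Big(\ell_t(I_t)-\frac12\Big)\ge\frac\varepsilon{16}\cdot\frac{h^2}3\cdot\frac n2\,\phi=\frac{hn\phi}{384}\ge\frac{\phi\sqrt{n\tau}}{384}.\tag{11}$$

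**IV. The loss of the champion.** Given the coins and the past, the winner of a match $e$ has expected loss $\frac12-\frac\varepsilon8$ when active, and loss $\frac12$ otherwise. With probability $1-\phi_e$ the match never closes, and then its winner is active for $\tau$ rounds.

Which of the winners becomes champion is decided by the coins of later stages. These are independent of everything in the present stage, so the champion is uniform among the $n/2$ winners. Using (8),
$$\mathbb E\sum_{t\in\text{stage }j}\Big(\frac12-\ell_t(i^\star)\Big)\ge\frac{\varepsilon\tau}8(1-\phi)=\frac{\tau(1-\phi)}{32h}\ge\frac{(1-\phi)\sqrt{n\tau}}{64}.\tag{12}$$

**V. Adding the stages.** Whatever the value of $\phi$, the bounds (11) and (12) sum to at least $\sqrt{n\tau}/384$. By (8),
$$\mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(i^\star)\big)\ge\sum_{j\in\mathcal J}\frac{s_j}{384}\sqrt{\frac T{2\Sigma}}=\frac{\sqrt{T\Sigma}}{384\sqrt2}\ge\frac1{1100}\sqrt{T\sum_{j\in\mathcal J}\kappa(2^{j+1})}.$$
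All coins and signs can be drawn before the game. For some realization of them, the same bound holds in expectation over the learner's randomness alone. This realization fixes the graphs and the action $i^\star$, and it makes each $\ell_t$ a function of $I_1,\dots,I_{t-1}$. ∎

*Proof of Theorem 2.* Let $\mathcal J$ be the set of all usable integers. Put $Q=\sum_{j\in\mathcal J}\kappa(2^{j+1})$ and $b=\lfloor\log_2K\rfloor$. In the middle sum of (2), we have $\kappa(1)+\kappa(2)\le3$, and every other term not counted in $Q$ equals $1$. Thus $\Lambda\le Q+b+2\le Q+3b$.

If $Q\ge\Lambda/2$, Lemma 2 gives the claim, because $8^{J+1}\le K^3$ and $1100\sqrt2<1600$. Otherwise $b\ge\Lambda/6$, and the full-information bound of Lemma 5 gives $R_T\ge\sqrt{\Lambda T}/12$. ∎

## 5 Cliques That Change a Few Times

For a union of cliques, the rate of [7] holds when the graph never changes, and the rate of [8] holds when it changes freely. The next theorem describes the range in between.

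**Theorem 3.** *Let $G$ be a disjoint union of $\alpha\ge2$ cliques with all self-loops. Let $L$ be an integer with $1\le L\le K/\alpha$, and let $T\ge K^3$. If the environment uses copies of $G$ that form at most $L$ segments, the minimax regret is*
$$\Omega\Big(\sqrt{T\big(\ln K+\alpha(1+\ln L)\big)}\Big).$$
*This is tight up to a universal constant when $\alpha-1$ of the cliques are single vertices.*

For any fixed $c>0$, about $(K/\alpha)^c$ changes thus force the full rate of [8]. The case $L=1$ shows that nonoblivious losses alone do not increase the rate of the most unbalanced graph.

*Proof.* Lemma 5 gives the lower bound $\Omega(\sqrt{T\ln K})$ with one segment. If $L<8$, keep the graph fixed and give equal losses to the actions of each clique. This is an $\alpha$-armed bandit, whose minimax regret is $\Omega(\sqrt{\alpha T})$ for $T\ge\alpha$ [3].

If $L\ge8$, apply Lemma 2 with $\mathcal J=\{j:\alpha<2^{j+1}\le\alpha L/4\}$. This set has at least $\lfloor\log_2(L/4)\rfloor\ge1$ elements. Each is usable, with $\kappa(2^{j+1})=\alpha$. The number of segments is less than $2^{J+3}/\alpha\le L$, and the regret is $\Omega\big(\sqrt{\alpha T(1+\ln L)}\big)$.

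For the upper bound, we start from the Shannon entropy and add a Tsallis term for each action once it has been isolated. Put $M=\alpha L$ and $q=1-1/(2+\ln L)\in[1/2,1)$. Let
$$g(x)=M^{-q}+\frac{qM^{1-q}x-x^q}{1-q}.$$
Then $g''(x)=qx^{q-2}$, and $g$ has minimum value $0$ at $x=1/M$. Let $W_t$ be the set of actions that were isolated in some round before $t$, so that $|W_t|\le M$. Run FTRL with
$$\psi_t(p)=\frac1\eta\Big(\ln K+\sum_{i\in V}p(i)\ln p(i)\Big)+\frac1\gamma\sum_{i\in W_t}g(p(i)).$$
These regularizers are nonnegative and nondecreasing in $t$, and the iterates have positive coordinates. At a vertex of the simplex, $\psi_{T+1}$ is at most $\frac{\ln K}\eta+\frac{M^{1-q}}{\gamma(1-q)}$.

In the first round of each segment, set $\hat\ell_t=0$. These rounds cost at most $L$ in total. In every other round, use (4), and note that all isolated actions belong to $W_t$.

The regularizer is a sum over coordinates of functions with decreasing second derivatives. By Taylor's theorem, Lemma 3 applies with $c_t(i)=\gamma p_t(i)^{2-q}$ for isolated actions in $W_t$, and with $c_t(i)=\eta p_t(i)/2$ for all other actions. In $\mathbb E_t\sum_ic_t(i)\hat\ell_t(i)^2$, the large clique contributes at most $\eta/2$. The isolated actions contribute at most $\gamma\sum_{i\text{ isolated}}p_t(i)^{1-q}\le\gamma\alpha^q$. Hence
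$$R_T\le L+\frac{\ln K}\eta+\frac{\eta T}2+\frac{M^{1-q}}{\gamma(1-q)}+\gamma\alpha^qT.$$
Optimizing $\eta$ and $\gamma$, and using $\alpha^qM^{1-q}=\alpha L^{1-q}\le e\alpha$, we get
$$R_T\le L+\sqrt{2T\ln K}+2\sqrt{e\alpha T(2+\ln L)}.$$
Since $L\le\sqrt T$, this matches the lower bound. ∎

## 6 Conclusions and Future Work

For every symmetric class of strongly observable undirected graphs and every $T\ge K^3$, the minimax regret against nonoblivious adversaries is $\Theta(\sqrt{\Lambda T})$. The informed and uninformed settings have the same rate. The bound of Eldowa et al. can therefore be improved on such a class by a factor of order $\sqrt{\alpha(1+\ln(K/\alpha))/\Lambda}$, and by no more. This factor is constant for every union of cliques and has order $\sqrt{\ln K}$ for Paley graphs of square order.

The main remaining question is the rate for oblivious losses, which may be smaller. Our construction needs to close matches, because otherwise a learner could identify the winner of one match and profit from playing it. It would also be interesting to find analogues of $\Lambda$ for short horizons and for directed graphs.

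## References

[1] N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.

[2] N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM Journal on Computing*, 2017.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[4] P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 2002.

[5] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[6] Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

[7] H. Chen, Y. He, and C. Zhang. On interpolating experts and multi-armed bandits. *ICML*, 2024. arXiv:2307.07264.

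[8] K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. *NeurIPS*, 2023. arXiv:2305.15383.

[9] L. Erez and T. Koren. Best-of-all-worlds bounds for online learning with feedback graphs. arXiv:2107.09572, 2021.

[10] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 2006.

[11] T. Jin, J. Liu, and H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. *NeurIPS*, 2023.

[12] T. Kocák and A. Carpentier. Online learning with feedback graphs: The true shape of regret. *ICML*, 2023.

[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.

[15] Y. Seldin and G. Lugosi. A lower bound for multi-armed bandits with expert advice. *EWRL*, 2016.

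[16] A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 1945.

[17] J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, 2019.

## A Auxiliary Results

Write $D_\psi(p',p)=\psi(p')-\psi(p)-\langle\nabla\psi(p),p'-p\rangle$ and $z_+=\max\{z,0\}$. The first lemma is a form of the standard FTRL inequality [13, Chapter 28].

**Lemma 3.** *Let $0\le\psi_1\le\dots\le\psi_{T+1}$ be convex functions on $\Delta_K$, and let $y_1,\dots,y_T\in[0,\infty)^K$. Let $p_t$ minimize $F_t(p)=\langle\sum_{t'<t}y_{t'},p\rangle+\psi_t(p)$ over $\Delta_K$. Suppose that $\psi_t$ is differentiable at $p_t$ and that, for some numbers $c_t(i)>0$,*
$$D_{\psi_t}(p',p_t)\ge\sum_{i\in V}\frac{(p_t(i)-p'(i))_+^2}{4c_t(i)}\qquad\text{for all }p'\in\Delta_K.$$
*Then, for every $u\in\Delta_K$,*
$$\sum_{t=1}^T\langle p_t-u,y_t\rangle\le\psi_{T+1}(u)+\sum_{t=1}^T\sum_{i\in V}c_t(i)y_t(i)^2.$$

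*Proof.* Monotonicity of the regularizers and first-order optimality of $p_t$ give
$$F_{t+1}(p_{t+1})\ge F_t(p_{t+1})+\langle p_{t+1},y_t\rangle\ge F_t(p_t)+D_{\psi_t}(p_{t+1},p_t)+\langle p_{t+1},y_t\rangle.$$
Sum over $t$, and use $F_1\ge0$ and $F_{T+1}(p_{T+1})\le F_{T+1}(u)$. This yields
$$\sum_t\langle p_t-u,y_t\rangle\le\psi_{T+1}(u)+\sum_t\Big(\langle p_t-p_{t+1},y_t\rangle-D_{\psi_t}(p_{t+1},p_t)\Big).$$
Now apply, in each coordinate, the inequality $zy-z_+^2/(4c)\le cy^2$, which holds for $y\ge0$. ∎

**Lemma 4.** *For every $n\in\mathcal D$, the following statements hold.*

1. *$\Phi_n$ is continuous and concave on $\Delta_K$, takes values in $[0,2]$, and is differentiable at points with positive coordinates.*
2. *If $p\in\Delta_K$ has positive coordinates, with levels $n(i)$ and tail masses $m(i)$, then for all $p'\in\Delta_K$,*
$$D_{-\Phi_n}(p',p)\ge\frac1{800}\sum_{i:\,n(i)=n}\frac{(p(i)-p'(i))_+^2}{p(i)\sqrt{m(i)}}.$$

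*Moreover, every distribution $p_t$ computed by Algorithm 1 has positive coordinates.*

*Proof.* Let $f(z)=nz/(n+z)$. This function is increasing and concave, with $0\le f\le n$ and $f'(z)=n^2/(n+z)^2$. Since $\rho_p(x)$ is concave in $p$, so is $\Phi_n$. Also $\Phi_n\le\int_0^{1/n}\sqrt{n/x}\,dx=2$. Continuity and differentiability follow by dominated convergence, since the derivative of $f(\rho_p(x))$ in $p(i)$ lies in $[0,1/p(i)]$. This proves the first claim.

For the second claim, a direct computation gives
$$\frac a{a+x}+\frac{x(a'-a)}{(a+x)^2}-\frac{a'}{a'+x}=\frac{x(a'-a)^2}{(a+x)^2(a'+x)}.$$
Together with the concavity of $f$, this shows that
$$D_{-\Phi_n}(p',p)\ge\sum_{i\in V}\int_0^{1/n}f'(\rho_p(x))\,\frac{x\,(p'(i)-p(i))^2}{(p(i)+x)^2(p'(i)+x)}\,\frac{dx}{\sqrt{nx}}.$$
All integrands are nonnegative. Keep only the actions with $n(i)=n$ and $p'(i)\le p(i)$, and for each of them keep only $x\in[p(i)/4,p(i)/2]$. On this interval:

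- $nx\le r(i)p(i)=m(i)\le1$. So the interval lies in the range of integration, and $1/\sqrt{nx}\ge1/\sqrt{m(i)}$.
- $\rho_p(x)\le p(i)r(i)/x<4n$. So $f'(\rho_p(x))\ge1/25$.
- $\dfrac{x}{(p(i)+x)^2(p'(i)+x)}\ge\dfrac x{(p(i)+x)^3}\ge\dfrac{16}{125\,p(i)^2}$.

The interval has length $p(i)/4$, and $\frac1{25}\cdot\frac{16}{125}\cdot\frac14>\frac1{800}$. This proves the second claim.

Finally, suppose that $p(i)=0$. Let $p^\delta=(1-\delta)p+\delta\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector and $0<\delta\le1/(2K)$. Then $\rho_{p^\delta}(x)\ge(1-\delta)\rho_p(x)+\delta/(\delta+x)$. On $[0,K]$ we have $(K+1)^{-2}\le f'\le1$. Hence
$$\Phi_n(p^\delta)-\Phi_n(p)\ge\int_0^{1/n}\Big(\frac{\delta}{(K+1)^2(\delta+x)}-K\delta\Big)\frac{dx}{\sqrt{nx}}\ge\frac{\sqrt{\delta/n}}{(K+1)^2}-2K\delta.$$
As $\delta\to0$, moving from $p$ to $p^\delta$ lowers $\psi_t$ by $\Omega(\sqrt\delta)$ and changes the linear term of the objective by $O(\delta)$. So $p$ is not a minimizer. ∎

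The last lemma is the classical lower bound for experts, in the form used in [5].

**Lemma 5.** *Let $b=\lfloor\log_2K\rfloor$ and $T\ge b$. For every fixed graph and every learner, some loss sequence gives $R_T\ge\sqrt{bT/24}$.*

*Proof.* Identify $2^b$ of the actions with $\{0,1\}^b$, and give the other actions loss $1$. Use $b$ blocks of $\tau=\lfloor T/b\rfloor$ rounds, followed by zero losses for all actions. In block $k$, action $a$ has loss $|a_k-y_t|$, where the $y_t$ are independent fair bits.

In each block, the learner's expected loss is at least $\tau/2$. The best action agrees with the majority bit of every block. Its expected loss per block is $\tau/2-\mathbb E|S|/2$, where $S$ is a sum of $\tau$ independent fair signs. Since $\mathbb ES^2=\tau$ and $\mathbb ES^4\le3\tau^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{\tau/3}$. As $\tau\ge T/(2b)$, the expected regret is at least $\frac b2\sqrt{T/(6b)}=\sqrt{bT/24}$. Some realization of the bits attains this value. ∎
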